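# Sharp thresholds for counting random change points in hidden Markov mean change models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many random change points a sample may contain before their number can no longer be estimated consistently. The mean is driven by a slowly switching finite Markov chain with a fixed irreducible generator and distinct levels at distances of order $d=O(1)$. The expected number of changes diverges, and typical segments are much longer than $d^{-2}$. The errors are independent of the chain and either i.i.d. with a regular density, or stationary Gaussian with spectral density bounded away from zero and infinity. We prove that consistent counting is possible if and only if the expected number of changes is $o((N/\log N)^{1-1/m})$. Here $N=nd^2$, and $m$ is the minimal length of a walk in the transition graph that is not a shortest path. The bound $o((N/\log N)^{1/2})$ implied by the assumptions of the MOSUM procedure of Kirch and Muhsal is thus unavoidable if $m=2$, and can be exceeded by a power of $N$ otherwise. For i.i.d. errors we also obtain the limit of the optimal success probability at the threshold and the exact size of the optimal error beyond it. For Gaussian errors, a suitably tuned moving sum procedure reaches the threshold without knowing the levels or the graph. For a model with independent normal levels and errors, the threshold is shown to be $(n/\log n)^{1/3}$.

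**Keywords:** hidden Markov model, regime switching, number of change points, moving sum statistics, lower bound, compound Poisson limit

**AMS Subject Classification 2020:** 62M05; 62C10; 62G20

## 1 Introduction

Consistency results for the number of change points usually require that no segment is too short. For independent sub-Gaussian errors and jumps of size $d$, multiscale methods need segments longer than $d^{-2}$ by a logarithmic factor (confer [Frick et al., 2014], [Cho and Kirch, 2022] and [Verzelen et al., 2023]). In the worst case over deterministic signals this cannot be avoided, because an isolated shorter segment is not detectable ([Chan and Walther, 2013]).

[Kirch and Muhsal, 2014] extended the theory to random change points, with hidden Markov models as the motivating example. Their Theorem 3.1 shows that a moving sum (MOSUM) procedure finds the exact number of changes with probability tending to one. A Markov chain has geometric sojourn times, so a condition on the shortest segment becomes a condition on the number of changes. With $N=nd^2$, their assumptions allow at most $o((N/\log N)^{1/2})$ changes (confer Remark 2.1). The guarantees for the multiscale methods end at the same order. The worst-case lower bounds do not say whether this barrier is real, since they do not concern a given law of the change points.

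The literature on slowly switching hidden Markov models mostly deals with recovering the states. [Khasminskii and Zeitouni, 1996] derive the asymptotic error of the optimal filter, and [Pambukyan and Nersisyan, 2026] analyze sliding window classifiers. For two Gaussian states, [Kaddouri and Ndaoud, 2026] obtain sharp thresholds for almost full and for exact recovery of the state sequence. Exact recovery yields the number of changes, but it requires unbounded jump sizes if this number diverges. The posterior distribution of the number of changes can be computed numerically ([Nam et al., 2012]). In the analysis of ion channels, missed short sojourns are treated by postulating a dead time ([Hawkes et al., 1990]). We are not aware of a necessary and sufficient condition for consistent counting.

In this paper we give such a condition. It depends on the chain through a single integer $m$, the length of the shortest *detour* in the transition graph. For $m=2$, which includes all reversible chains, no estimator passes the above barrier, even if it knows all parameters. For $m\ge3$ the changes can be counted exactly even when polynomially many segments have length $O(d^{-2})$, because the graph forces the missing steps. For i.i.d. errors we also find the exact asymptotic performance of the best estimator at and beyond the threshold.

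The proof compares the hidden path with an independent draw from its posterior. Splitting the difference of two paths into excursions goes back to the error events of [Forney, 1972]. The exchange of two copies on a component of their disagreement set is borrowed from [van den Berg, 1993].

Section 2 introduces the model and states the exact asymptotics. In Section 3 we construct a MOSUM-based estimator, which allows for time series errors, and state the threshold. Section 4 treats an infinite state space. All proofs are collected in Section 5.

## 2 Limits for counting regime switches

### 2.1 Modeling the changes

Let $A$ be a fixed irreducible generator on $\{1,\dots,K\}$, $K\ge2$, with stationary distribution $\pi$, and let $\theta_1,\dots,\theta_K$ be fixed distinct numbers. Let $Q_0,\dots,Q_n$ be a stationary Markov chain with transition matrix $\mathrm{Id}+\lambda A$. We observe
$$X_i=d\,\theta_{Q_i}+\varepsilon_i,\qquad i=0,\dots,n,$$
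where $\lambda=\lambda_n>0$ and $d=d_n>0$. The change points $k_1<\dots<k_{q_n}$ are the indices $k$ with $Q_k\ne Q_{k+1}$. Their expected number is a constant multiple of $n\lambda$.

**Assumption A.1.** The errors are independent of the chain, and
$$d=O(1),\qquad n\lambda\to\infty,\qquad \rho:=\lambda/d^2\to0 .$$

This covers both fixed and local changes. We write
$$N=nd^2,\qquad \ell=\log(1/\rho),\qquad L=\ell/d^2,\qquad \delta=\lambda L=\rho\ell .$$
Then $L\to\infty$, $n/L\to\infty$ and $\delta\to0$. The length $L$ will be the scale below which segments become invisible.

**Assumption A.2.** The errors are i.i.d. with a positive density $f$. With $f_a=f(\cdot-d\theta_a)$, there is $c_0>0$ such that for all $a\neq b$
$$\frac1{d^2}\int f_a\log\frac{f_a}{f_b}\to I(a,b)\in(0,\infty),\qquad \int f_a\log^2\frac{f_a}{f_b}=O(d^2),\qquad \int\sqrt{f_af_b}\le e^{-c_0d^2}.$$

We set $I(a,a)=0$. Normal errors with variance $\sigma^2$ fulfill A.2 with $I(a,b)=(\theta_a-\theta_b)^2/(2\sigma^2)$. Logistic and $t$-distributed errors fulfill it if $d$ is constant or tends to zero.

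**Remark 2.1.** For a bandwidth $G$ with $n/G\to\infty$, conditions (2.6) and (2.8) of [Kirch and Muhsal, 2014] require that all segments are longer than $2G$ with probability tending to one, and that $Gd^2/\log(n/G)\to\infty$. Given the visited states, the sojourn times are independent and geometric, so the first condition forces $n\lambda^2G\to0$. The second forces $Gd^2/\log N\to\infty$, because $\log N=\log(n/G)+\log(Gd^2)$. Together they give $n\lambda=o((N/\log N)^{1/2})$.

### 2.2 Detours

The transition graph has an edge $a\to b$ if $A_{ab}>0$. Let $D(a,b)$ be the length of a shortest walk from $a$ to $b$, with $D(a,a)=0$. A walk is a *detour* if its length exceeds the distance from its first to its last state. Define
$$m=\text{minimal length of a detour}.$$
Then $2\le m\le K$, and every walk with fewer than $m$ steps is a shortest walk.

Let $\mathbf a=(a_0,\dots,a_m)$ be a detour of minimal length, with *excess* $r(\mathbf a)=m-D(a_0,a_m)$. For $u\in(0,\infty)^{m-1}$ put $|u|=\sum_ju_j$. Let $w_u$ be the step function on $(0,|u|]$ that successively spends time $u_j$ in state $a_j$, $j=1,\dots,m-1$. Define
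$$J_{\mathbf a}(u)=\min_g\int_0^{|u|}I(w_u(s),g(s))\,ds .$$
The minimum is over all step functions $g$ that run through the states of a shortest walk from $a_0$ to $a_m$ in order, where sojourn times zero are allowed. Thus $J_{\mathbf a}$ measures the evidence for the detour against the best direct route.

No inner state $a_j$ lies on such a shortest walk, since otherwise
$$D(a_0,a_m)=D(a_0,a_j)+D(a_j,a_m)=j+(m-j)=m.$$
Hence $J_{\mathbf a}(u)/|u|$ is bounded away from zero and infinity. Moreover, $J_{\mathbf a}$ is homogeneous of degree one. It is also Lipschitz continuous, as is seen by deleting or inserting a piece of time in both $w_u$ and $g$. Consequently $\{J_{\mathbf a}\le x\}$ is Jordan measurable with volume $x^{m-1}V_{\mathbf a}$ for some $V_{\mathbf a}\in(0,\infty)$. We put
$$c_r=r^{m-1}\sum_{\mathbf a:\,r(\mathbf a)=r}\pi_{a_0}A_{a_0a_1}\cdots A_{a_{m-1}a_m}V_{\mathbf a},\qquad \gamma=\sum_{r=1}^mr^2c_r>0,\tag{2.1}$$
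where the first sum runs over the detours of length $m$.

### 2.3 Exact asymptotics

The difficulty of the problem is governed by
$$\Lambda_n=n\lambda\,\delta^{m-1}=\frac nL\,\delta^m .$$

**Theorem 2.1.** Let A.1 and A.2 hold. Infima and suprema are taken over all estimators $\hat q$, which may use all parameters of the model.

a) It holds
$$\inf_{\hat q}E(\hat q-q_n)^2=(\gamma+o(1))\Lambda_n+O(\delta).$$

b) Let $\Lambda_n\to\Lambda\in[0,\infty)$, and let $Z=\sum_{r=1}^mrZ_r$ with independent Poisson variables $Z_r$ of means $c_r\Lambda$. Then
$$\sup_{\hat q}P(\hat q=q_n)\to\max_kP(Z=k),\qquad q_n-E(q_n\mid X)\xrightarrow{D}Z-EZ .$$

c) If $\Lambda_n\to\infty$, then for every $x\ge0$
$$\sup_{\hat q}P\big(|\hat q-q_n|\le x\sqrt{\gamma\Lambda_n}\big)\to2\Phi(x)-1,$$
where $\Phi$ is the standard normal distribution function. In particular, $\sup_{\hat q}P(\hat q=q_n)\to0$.

The term $O(\delta)$ accounts for changes near the two ends of the sample. The bounds in a) and c) are attained by the posterior mean, and the bound in b) by a shifted and rounded posterior mean. The forward-backward algorithm computes these estimators in linear time.

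**Remark 2.2.** Eventually $\ell\le\log N$. If $\Lambda_n$ is bounded, then $\ell\ge(1/m+o(1))\log N$. Therefore
$$\Lambda_n\to0\iff n\lambda=o\big((N/\log N)^{1-1/m}\big).\tag{2.2}$$
If $n\lambda\sim y\,(N/\log N)^{1-1/m}$ with $y>0$, then $\ell\sim m^{-1}\log N$ and $\Lambda=y^m/m^{m-1}$.

**Example 2.1.** We have $m=2$ if and only if the graph contains a pair $a\to b\to a$, or a walk $a\to b\to c$ together with the edge $a\to c$. In this case
$$c_2=2\sum_{a\ne b}\frac{\pi_aA_{ab}A_{ba}}{I(b,a)},\qquad c_1=\sum_{\substack{a,b,c\text{ distinct}\\ A_{ac}>0}}\frac{\pi_aA_{ab}A_{bc}}{\min(I(b,a),I(b,c))}.$$
Take two states with unit rates, $\theta=(0,1)$ and standard normal errors. Then $c_1=0$, $c_2=4$ and $\gamma=16$. For $n\lambda\sim y(N/\log N)^{1/2}$, the optimal probability of a correct count tends to $\max_ke^{-2y^2}(2y^2)^k/k!$.

**Example 2.2.** For the cycle $1\to2\to\dots\to K\to1$ with unit rates, $m=K$, and the only nonzero constant is
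$$c_K=\frac{K^{K-2}}{(K-1)!}\sum_a\prod_{b\ne a}\frac1{I(b,a)} .$$
For $K=3$, $\theta=(0,1,2)$ and standard normal errors we get $c_3=9$. For $n\lambda\sim y(N/\log N)^{2/3}$, the optimal probability tends to $\max_ke^{-y^3}y^{3k}/k!$.

## 3 A MOSUM-based estimator

### 3.1 Asymptotic consistency

The following procedure uses neither $K$, $A$, $\lambda$ nor the levels. For a bandwidth $G$ let $B=\lfloor n/G\rfloor$. For $j\le B$, let $Y_j$ and $\bar\varepsilon_j$ be the averages of the observations and of the errors over the window $\{(j-1)G+1,\dots,jG\}$. Up to scaling, $Y_{j+1}-Y_j$ is the MOSUM statistic at time $jG$. We need a possibly data-dependent tolerance $h$ with
$$P\big(\max_{j\le B}|\bar\varepsilon_j|\le h\big)\to1,\qquad h=o_P(d).\tag{3.1}$$

1. *States.* Call $Y_j$ frequent if at least $B/\log B$ of the averages lie within $2h$ of it. Sort the frequent values and split them into clusters at all gaps larger than $6h$. Let $\hat K$ be the number of clusters. Label each window by the cluster of the nearest frequent value.

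2. *Anchors.* Combine the windows into consecutive groups of $\hat K$, dropping an incomplete last group. A group is an anchor if all its labels agree. Let $b_1,b_2,\dots$ be the labels of the anchors in time order.

3. *Graph.* For $a\ne b$ let $n_{ab}=\#\{l:b_l=a,\ b_{l+1}=b\}$. Draw the edge $a\to b$ if $n_{ab}>\sum_{a'\ne b'}n_{a'b'}/\log B$. Let $\hat D$ be the distance in this graph.

4. *Estimators.* Put $\hat q_n=\sum_l\hat D(b_l,b_{l+1})$, or $\hat q_n=0$ if this sum is infinite. The locations $\hat k_1\le\hat k_2\le\dots$ are obtained by listing the last time point of the $l$-th anchor $\hat D(b_l,b_{l+1})$ times.

**Theorem 3.1.** Let A.1 hold, and let
$$n/G\to\infty,\qquad n\lambda(\lambda G)^{m-1}\to0.\tag{3.2}$$

a) If $h$ fulfills (3.1), then
$$P\Big(\hat q_n=q_n,\ \max_{j\le q_n}|\hat k_j-k_j|\le(m+1)KG\Big)\to1 .$$

b) Let $Gd^2/\log(n/G)\to\infty$. Assume that, possibly after changing the probability space,
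$$\max_{k\le n}\Big|\sum_{i=1}^k\varepsilon_i-\tau W(k)\Big|=o_P(\sqrt G)$$
for a standard Wiener process $W$ and some $\tau>0$. Then (3.1) holds for
$$h=2\sqrt{\log B}\ \operatorname{median}_{j<B}|Y_{j+1}-Y_j|.$$

The conditions in b) follow from the invariance principle and the conditions on bandwidth and jump size in [Kirch and Muhsal, 2014]. Their spacing condition, which forces $n\lambda^2G\to0$, is replaced by (3.2). The theorem concerns a fixed generator, and we claim no uniformity in $A$.

### 3.2 The threshold

**Corollary 3.1.** Let A.1 hold. Let the errors either fulfill A.2 or form a centered stationary Gaussian sequence with spectral density bounded away from zero and infinity. Then estimators with $P(\hat q=q_n)\to1$ exist if and only if
$$n\lambda=o\big((N/\log N)^{1-1/m}\big).$$
In the Gaussian case, the above procedure with suitable $G$ and $h$ is consistent in this entire range.

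## 4 An infinite state space

[Kirch and Muhsal, 2014] also allow for infinitely many states, in which case jumps can be arbitrarily small. We consider the model of [Yao, 1984]. Each step is a change with probability $\lambda$, independently of the others. The levels of the segments and the errors are independent standard normal variables, independent of the change points.

The smallest jump is now of order $1/(n\lambda)$. Conditions (2.6) and (2.8) of [Kirch and Muhsal, 2014] therefore require $(n\lambda)^2=o(G)$ and $n\lambda^2G\to0$, so that $n\lambda=o(n^{1/4})$.

**Theorem 4.1.** In this model let $\lambda\to0$ and $n\lambda\to\infty$. Estimators with $P(\hat q=q_n)\to1$ exist if and only if $n\lambda=o((n/\log n)^{1/3})$.

The sufficiency uses a standard multiscale argument in the spirit of [Cho and Kirch, 2022] and [Verzelen et al., 2023]. The new part is the matching lower bound.

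## 5 Proofs

Throughout, $c$ and $C$ denote positive constants not depending on $n$, and $n$ is large. Let $\xi[s,t]$ be the number of jumps of $Q_s,\dots,Q_t$. It is stochastically dominated by a binomial variable with parameters $t-s$ and $C\lambda$. For $t-s=O(L)$ this gives
$$E\xi^2=O(\delta),\qquad P(\xi\ge m)=O(\delta^m),\qquad E\,\xi^21_{\{\xi>m\}}=O(\delta^{m+1}).\tag{5.1}$$
The matrix $(\mathrm{Id}+\lambda A)^{\lceil1/\lambda\rceil}$ converges to $e^A$, which has positive entries. Hence
$$|P(Q_t=b\mid Q_0=a)-\pi_b|\le Ce^{-c\lambda t}.\tag{5.2}$$

### 5.1 Proofs of Section 2

We first solve the problem for a statistician who is told the states on a sparse grid. We then show that this information is asymptotically worthless.

Fix $R\ge1$ and a grid $0=t_0<t_1<\dots$ ending at $n$, with $RL\le t_j-t_{j-1}\le3RL$. There are at most $n/(RL)$ blocks $[t_{j-1},t_j]$. Terms that are $o(\delta^m)$ uniformly in $j$ therefore add up to $o(\Lambda_n)$.

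Consider one block and relabel its time points as $0,\dots,M$. For a path $v=(v_0,\dots,v_M)$, let $\xi(v)$ be its number of jumps and $p(v)$ the product of its transition probabilities. We only consider paths with $p(v)>0$. Given the data and the end states $a,b$, the hidden path has the law
$$\Pi_{ab}(v)\propto p(v)\prod_{i=1}^Mf_{v_i}(X_i),\qquad v_0=a,\ v_M=b .$$
Relative to a path $w$, define the energy
$$H_w(v)=\xi(v)+L^{-1}\sum_{i=1}^MI(w_i,v_i).$$
We call $v$ *$\eta$-improvable* if $\xi(v)\le m$ and some path $v^*$ with the same end states has $\xi(v^*)\le2m$ and $H_w(v^*)\le H_w(v)-\eta$.

**Lemma 5.1.** Let $\eta>0$. Conditionally on the hidden path in the block being $w$,
$$\max_{a,b}\Pi_{ab}(v\text{ is }\eta\text{-improvable})\xrightarrow{P}0,$$
uniformly in $w$ and in the block.

*Proof.* We have $Md^2=O(\ell)$. By A.2 and Kolmogorov's inequality, for every state $b$,
$$\max_{t\le M}\Big|\sum_{i=1}^t\Big(\log\frac{f_{w_i}(X_i)}{f_b(X_i)}-d^2I(w_i,b)\Big)\Big|=O_P(\sqrt\ell)+o(\ell),$$
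uniformly in $w$. For paths with at most $2m$ jumps, $p(v)$ is of exact order $\lambda^{\xi(v)}$, because $\lambda M\to0$. Also $\lambda=\rho^{1+o(1)}/L$ and $d^2=\ell/L$. Hence, uniformly over these paths,
$$p(v)\prod_{i=1}^M\frac{f_{v_i}(X_i)}{f_{w_i}(X_i)}=L^{-\xi(v)}\rho^{H_w(v)+o_P(1)}.\tag{5.3}$$

Fix $a,b$ for which improvable paths exist. Let $H^*$ be the minimal energy of a path from $a$ to $b$ with at most $2m$ jumps. There are $O(L^k)$ paths with $k$ jumps. The total weight (5.3) of the improvable paths is thus at most $\rho^{H^*+\eta+o_P(1)}$.

Let a minimizer have its jumps at $0\le s_1<\dots<s_k\le M-1$. For a small fixed $\kappa>0$, move $s_i$ to any integer in
$$(1-\kappa)s_i+\kappa(M-1)\,\big[(i-1)/k,\ i/k\big).$$
This preserves the order of the jumps and produces at least $cL^k$ paths from $a$ to $b$. Each jump moves by at most $\kappa M$, so these paths have energy at most $H^*+\eta/2$ if $\kappa$ is small. The total weight of all paths is therefore at least $\rho^{H^*+\eta/2+o_P(1)}$. This also holds if $k=0$. The ratio of the two bounds tends to zero. ∎

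For block $j$ put
$$\xi_j=\xi[t_{j-1},t_j],\quad D_j=D(Q_{t_{j-1}},Q_{t_j}),\quad e_j=\xi_j-D_j,\quad r_j=(m-D_j)_+ .$$
If $e_j\neq0$ and $\xi_j\le m$, then $Q$ follows a minimal detour $\mathbf a$ in the block, and $e_j=r_j=r(\mathbf a)$. In this case let $z\in\mathbb N^{m-1}$ be its inner sojourn times and set $J_j=J_{\mathbf a}(z/L)$. We denote the event that this happens with $J_j\le r_j$ by $\mathcal I_j$ (invisible), and the event that it happens with $J_j>r_j$ by $\mathcal V_j$ (visible).

Each such path has probability $(1+o(1))\pi_{a_0}A_{a_0a_1}\cdots A_{a_{m-1}a_m}\lambda^m$. For given $\mathbf a$ and $z$ there are $(t_j-t_{j-1}-|z|)_+$ of them, and $|z|\le CL$ on $\mathcal I_j$. Counting lattice points gives
$$\sum_jP(\mathcal I_j,\,r_j=r)=\big(c_r+O(1/R)+o(1)\big)\Lambda_n,\tag{5.4}$$
where the constant in $O(1/R)$ does not depend on $R$. In the same way, for $0<\eta<1/4$,
$$P\big(\mathcal I_j\cup\mathcal V_j,\ |J_j-r_j|\le2\eta\big)\le(CR\eta+o(1))\delta^m.\tag{5.5}$$

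Let $\mathcal F=\sigma(X)$ and $\mathcal G=\sigma(X,Q_{t_0},Q_{t_1},\dots)$. An $\mathcal F$-copy of $Q$ is a path $Q'$ which, given $\mathcal F$, is independent of $Q$ and has the same conditional law. A $\mathcal G$-copy is defined analogously. In both cases $(Q',X)$ has the law of $(Q,X)$. Primes mark quantities computed from $Q'$.

Let $\mathcal C_j$ be the event that $\xi_j=m$ and that, for some $[s,t]\subset[t_{j-1},t_j]$,
$$Q_s=Q'_s,\qquad Q_t=Q'_t,\qquad \xi'[s,t]<\xi[s,t]=m .$$

**Lemma 5.2.** Uniformly in $j$:

a) For both kinds of copies, $P(\mathcal V_j\cap\mathcal C_j)=o(\delta^m)$.

b) For a $\mathcal G$-copy, $P(\mathcal I_j,\ e_j'\ne0)=o(\delta^m)$.

*Proof.* By (5.1) and (5.5) we may assume $\xi'_j\le m$ and $|J_j-r_j|>2\eta$, letting $\eta\to0$ at the end. We show that in both cases $Q'$ is $\eta$-improvable relative to $Q$ in block $j$.

In a), $Q'$ has fewer than $m$ jumps in $[s,t]$, so there it follows a shortest walk from $a_0$ to $a_m$. Replace $Q'$ by $Q$ on $[s,t]$. This adds $r_j\le m$ jumps and lowers the second term of the energy by at least $J_j>r_j+2\eta$.

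In b), $Q'$ has the same end states as $Q$ and has $m$ jumps, so its energy is at least $m$. Take a minimizer $g$ in the definition of $J_j$, and extend it by $a_0$ to the left and by $a_m$ to the right. Round its jump times to distinct integers. The resulting path has energy at most $m-r_j+J_j+O(1/L)\le m-\eta$.

Given $(Q,X)$ and the end states $a,b$ of $Q'$ in the block, $Q'$ has the law $\Pi_{ab}$ there. By Lemma 5.1, the probability that $\xi_j=m$ and $Q'$ is $\eta$-improvable is $o(1)P(\xi_j=m)=o(\delta^m)$. ∎

Define
$$p_j=P(e_j\ne0\mid\mathcal G),\qquad \beta_j=P(\mathcal I_j\mid\mathcal G),\qquad S_r=\sum_j\beta_j1_{\{r_j=r\}} .$$
We decompose
$$q_n=q^*+\sum_jr_j1_{\mathcal I_j}+\sum_j\zeta_j,\tag{5.6}$$
where
$$q^*=\sum_j\big(D_j+r_j1_{\{p_j>1/2\}}\big),\qquad \zeta_j=e_j-r_j1_{\{p_j>1/2\}}-r_j1_{\mathcal I_j}.$$
Here $q^*$ and the $r_j$ are $\mathcal G$-measurable integers. Given $\mathcal G$, the paths in different blocks are independent.

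**Lemma 5.3.** The quantities $\sum_jE\zeta_j^2$, $\sum_jE\beta_j^2$ and $\operatorname{Var}S_r$ are $o(\Lambda_n)$.

*Proof.* For a $\mathcal G$-copy, $\mathcal V_j\cap\{e'_j=0\}\subset\mathcal C_j$. Lemma 5.2 therefore yields
$$E\,1_{\mathcal V_j}(1-p_j)+E\,1_{\mathcal I_j}p_j=o(\delta^m).\tag{5.7}$$
Since $\beta_j\le p_j$, we get $E\beta_j^2=E1_{\mathcal I_j}\beta_j=o(\delta^m)$.

By (5.1), the event $\xi_j>m$ contributes $O(\delta^{m+1})$ to $E\zeta_j^2$. Outside this event $|\zeta_j|\le m$, and $\zeta_j\ne0$ only on
$$\mathcal V_j\cap\{p_j\le\tfrac12\},\qquad \mathcal I_j\cap\{p_j>\tfrac12\},\qquad \{e_j=0,\ p_j>\tfrac12\}.$$
The first two events have probability $o(\delta^m)$ by (5.7). The probability of the third is
$$E(1-p_j)1_{\{p_j>1/2\}}\le2Ep_j(1-p_j)1_{\{p_j>1/2\}}=2E1_{\{e_j\ne0\}}(1-p_j)1_{\{p_j>1/2\}} .$$
Now $\{e_j\neq0\}\subset\mathcal I_j\cup\mathcal V_j\cup\{\xi_j>m\}$ and $(1-p_j)1_{\{p_j>1/2\}}\le\min(p_j,1-p_j)$. So this is $o(\delta^m)$ as well.

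The summand $y_j=\beta_j1_{\{r_j=r\}}$ of $S_r$ is a function of $Q_{t_{j-1}}$, $Q_{t_j}$ and $X_{t_{j-1}+1},\dots,X_{t_j}$. Its conditional expectation given the chain and the data up to time $t_{j-1}$ is a function of $Q_{t_{j-1}}$ bounded by $C\delta^m$. By (5.2), for $i<j$,
$$|\operatorname{cov}(y_i,y_j)|\le C\delta^{2m}e^{-c\delta(j-i-1)}.$$
Since $m\ge2$, it follows that
$$\operatorname{Var}S_r\le\sum_jE\beta_j^2+O\big((n/L)\delta^{2m-1}\big)=o(\Lambda_n).\qquad∎$$

The next lemma concerns the original problem, without the grid states.

**Lemma 5.4.** It holds $E\operatorname{Var}(q_n\mid\mathcal F)\le(\gamma+o(1))\Lambda_n+O(\delta)$.

*Proof.* Let $Q'$ be an $\mathcal F$-copy. An *excursion* is a maximal run of indices with $Q_i\ne Q_i'$, enlarged by its neighbor on each side where one exists. Different excursions have no step in common. For an excursion $\mathcal E=[s,t]$ put $\Delta_{\mathcal E}=\xi[s,t]-\xi'[s,t]$. Then $q_n-q_n'=\sum_{\mathcal E}\Delta_{\mathcal E}$.

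Given $X$, the probability of a pair of paths is proportional to the product of their initial probabilities, transition probabilities and densities. Exchanging the two paths on one excursion only permutes these factors. It preserves the set of excursions and changes the sign of the corresponding $\Delta_{\mathcal E}$ alone. Hence all mixed terms vanish, and
$$E\operatorname{Var}(q_n\mid\mathcal F)=\tfrac12E(q_n-q'_n)^2=E\sum_{\mathcal E}(\Delta_{\mathcal E})_+^2 .\tag{5.8}$$
The excursions inside any interval $[s,t]$ contribute at most $\xi[s,t]^2$ to the last sum.

*Long excursions.* Cut $[0,n]$ into cells $[s,t]$ with lengths between $L/c_0$ and $3L/c_0$. Call a cell bad for $Q$ if $Q$ jumps in it, or if its state is not the unique maximizer of $a\mapsto\prod_{s<i\le t}f_a(X_i)$. By Markov's inequality for the square root of the likelihood ratio and by A.2, the conditional probability of this event given the past is at most $C\delta+K\rho\le C\delta$. Any $k$ given cells are thus all bad for $Q$ with probability at most $(C\delta)^k$. The same holds for $Q'$.

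A cell containing a disagreement is bad for $Q$ or for $Q'$. Suppose that the steps of an excursion meet exactly $k$ given consecutive cells. Then at least $k/2$ of these cells are bad for the same path, which has probability at most $2^{k+1}(C\delta)^{k/2}$. The number of jumps of $Q$ in these cells has fourth moment at most $Ck^4$. By the Cauchy–Schwarz inequality, the excursions meeting at least $4m+4$ cells contribute to (5.8) at most
$$C\frac nL\sum_{k\ge4m+4}k^22^{k/2}(C\delta)^{k/4}=O\Big(\frac nL\delta^{m+1}\Big)=o(\Lambda_n).$$

*Short excursions.* The remaining excursions have length at most $C_1L$, where $C_1$ does not depend on $R$. By (5.1), those containing $0$ or $n$ contribute $O(\delta)$, and those with more than $m$ jumps of $Q$ contribute $o(\Lambda_n)$.

In every other excursion with $\Delta_{\mathcal E}>0$, both paths have the same end states. So $Q$ follows a detour $\mathbf a$ with exactly $m$ steps, $Q'$ follows a shortest walk, and $\Delta_{\mathcal E}=r(\mathbf a)$. There are three cases.

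- The excursion has a grid point $t_j$ in its interior. Then $Q$ has at least $m$ jumps within distance $C_1L$ of $t_j$. By (5.1) the total contribution is at most $C\Lambda_n/R$, with $C$ not depending on $R$.
- The excursion lies in a block with $\xi_j>m$. By (5.1) the total contribution is $o(\Lambda_n)$.
- The excursion lies in a block with $\xi_j=m$. Then it is the only such excursion in this block, $\mathcal C_j\cap(\mathcal I_j\cup\mathcal V_j)$ occurs, and $\Delta_{\mathcal E}=r_j$.

By (5.4) and Lemma 5.2 a), the last case contributes at most
$$\sum_jE\,r_j^21_{\mathcal I_j}+m^2\sum_jP(\mathcal V_j\cap\mathcal C_j)=\big(\gamma+O(1/R)+o(1)\big)\Lambda_n .$$
Since (5.8) does not depend on $R$, letting $R\to\infty$ completes the proof. ∎

**Proof of Theorem 2.1.** By a diagonal argument we can let $R=R_n\to\infty$ so slowly that Lemma 5.3 remains true and (5.4) gives $ES_r=(c_r+o(1))\Lambda_n$. Put $T=\sum_jr_j(1_{\mathcal I_j}-\beta_j)$. By (5.6), conditional independence and Lemma 5.3,
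$$E\big(q_n-E(q_n\mid\mathcal G)-T\big)^2\le\sum_jE\zeta_j^2=o(\Lambda_n),\tag{5.9}$$
$$\operatorname{Var}(T\mid\mathcal G)=\sum_rr^2S_r-\sum_jr_j^2\beta_j^2 .\tag{5.10}$$
Hence $E\operatorname{Var}(q_n\mid\mathcal G)=(\gamma+o(1))\Lambda_n$. As $\mathcal F\subset\mathcal G$,
$$E\operatorname{Var}(q_n\mid\mathcal F)=E\operatorname{Var}(q_n\mid\mathcal G)+E\big(E(q_n\mid\mathcal G)-E(q_n\mid\mathcal F)\big)^2 .$$
Together with Lemma 5.4 this proves a). It also shows that
$$E\big(E(q_n\mid\mathcal G)-E(q_n\mid\mathcal F)\big)^2=o(\Lambda_n)+O(\delta).\tag{5.11}$$

For b), Lemma 5.3 gives $S_r\to c_r\Lambda$ and $\sum_j\beta_j^2\to0$ in probability. As the $\zeta_j$ are integers, it also gives $\sum_jE|\zeta_j|\to0$. By the inequality of [Le Cam, 1960], a sum of independent Bernoulli variables with parameters $\beta_j$ is within total variation distance $\sum\beta_j^2$ of the Poisson law with the same mean. We apply this conditionally on $\mathcal G$ to each of the disjoint sets $\{j:r_j=r\}$. With (5.6) we obtain
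$$\sup_k\big|P(q_n-q^*=k\mid\mathcal G)-P(Z=k)\big|\xrightarrow{P}0 .$$
Every estimator is $\mathcal G$-measurable. Therefore $P(\hat q=q_n)\le\max_kP(Z=k)+o(1)$, uniformly in $\hat q$.

Conversely, (5.6) and (5.11) give $E(q_n\mid\mathcal F)=q^*+EZ+o_P(1)$. This proves the convergence in distribution. It also shows that the integer nearest to $E(q_n\mid\mathcal F)-EZ$ equals $q^*$ with probability tending to one. Adding a mode of $Z$ to this integer yields an estimator that attains the bound.

For c), (5.10) and Lemma 5.3 give $\operatorname{Var}(T\mid\mathcal G)/(\gamma\Lambda_n)\to1$ in probability. The summands of $T$ are bounded by $m$ and conditionally independent. By the Berry–Esseen theorem, the conditional distribution function of $T/\sqrt{\gamma\Lambda_n}$ converges uniformly to $\Phi$ in probability. By (5.9), for any estimator, $q_n-\hat q$ is the sum of $T$, a $\mathcal G$-measurable shift, and a term $o_P(\sqrt{\Lambda_n})$ that does not depend on $\hat q$. An interval of length $2x$ has standard normal probability at most $2\Phi(x)-1$, which gives the upper bound. By (5.11) the posterior mean attains it. ∎

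### 5.2 Proofs of Section 3

**Proof of Theorem 3.1.** By (3.2) we have $B(\lambda G)^m\to0$, so $\lambda G\log B\to0$. By (5.2), the fraction of time spent in state $a$ has variance $O(1/(n\lambda))$, so it tends to $\pi_a$ in probability. Let $q_{ab}$ be the number of jumps from $a$ to $b$. The martingale $q_{ab}-\lambda A_{ab}\sum_{i<n}1_{\{Q_i=a\}}$ has variance $O(n\lambda)$. Hence
$$q_{ab}=(\pi_aA_{ab}+o_P(1))\,n\lambda,\qquad q_{ab}=0\ \text{ if }A_{ab}=0 .\tag{5.12}$$

a) Call a window pure if $Q$ is constant on it. At most $q_n=O_P(B\lambda G)=o_P(B/\log B)$ windows are not pure, and state $a$ has $(\pi_a+o_P(1))B$ pure windows. The following statements hold with probability tending to one.

By (3.1), the average of each pure window is within $h$ of its level, and is therefore frequent. Each frequent value is within $2h$ of the average of a pure window, hence within $3h$ of a level. Since $h=o_P(d)$, the clusters correspond one-to-one to the states, and all pure windows are labeled correctly.

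Put $\Gamma=(m+1)KG$. The probability that some interval of length $\Gamma$ contains $m$ jumps is $O(B(\lambda G)^m)$. The probability of a jump within $2KG$ of either end of the sample is $O(\lambda G)$. Both tend to zero, and we exclude these events. Then the first and the last group are anchors.

Each group consists of $K\ge m$ windows and thus contains a pure one. Consequently the $l$-th anchor contains a time $s_l$ with $Q_{s_l}=b_l$. A group that is not an anchor contains a jump, so at most $m-1$ such groups occur in a row. It follows that $s_{l+1}-s_l\le\Gamma$. Between $s_l$ and $s_{l+1}$ the chain therefore makes fewer than $m$ jumps. By the definition of $m$,
$$\xi[s_l,s_{l+1}]=D(b_l,b_{l+1}).\tag{5.13}$$
No jumps occur before the first or after the last $s_l$.

Call a jump isolated if there is no other jump within distance $\Gamma$. The expected number of non-isolated jumps is $O(n\lambda\cdot\lambda G)=o(n\lambda/\log B)$. Each isolated jump from $a$ to $b$ contributes one to $n_{ab}$. Every other contribution comes from an interval $[s_l,s_{l+1}]$ with a non-isolated jump. Thus $n_{ab}=q_{ab}+o_P(n\lambda/\log B)$. By (5.12) the estimated graph is the true one, so $\hat D=D$. Both assertions now follow from (5.13) and $s_{l+1}-s_l\le\Gamma$.

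b) Uniformly in $j$ we have $\sqrt G\,\bar\varepsilon_j/\tau=U_j+o_P(1)$ with i.i.d. standard normal $U_j$. All but $o_P(B)$ of the differences $Y_{j+1}-Y_j$ equal $\bar\varepsilon_{j+1}-\bar\varepsilon_j$. The median of the $|U_{j+1}-U_j|$ tends to $\sqrt2\,\Phi^{-1}(3/4)$. Therefore
$$h=(c_*+o_P(1))\,\tau\sqrt{\log B/G},\qquad c_*=2\sqrt2\,\Phi^{-1}(3/4)>\sqrt2 .$$
This is $o_P(d)$ by assumption. Since $P(\max_j|U_j|\le\sqrt{2\log B})\to1$, (3.1) follows. ∎

**Proof of Corollary 3.1.** Under A.2 we apply Theorem 2.1 along subsequences on which $\Lambda_n$ converges in $[0,\infty]$. As $Z$ is nondegenerate for $\Lambda>0$, the assertion follows from (2.2).

A Gaussian sequence with spectral density bounded away from zero has the law of the sum of an i.i.d. normal sequence and an independent Gaussian sequence. A consistent estimator would thus give a consistent randomized estimator for i.i.d. normal errors. Randomization does not increase the optimal success probability, so the condition is necessary.

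For sufficiency, take $G=\lceil\omega_nd^{-2}\log N\rceil$ with $\omega_n\to\infty$ so slowly that (3.2) holds. The bounded spectral density gives $\operatorname{Var}\bar\varepsilon_j\le C/G$. Hence $h=C'\sqrt{\log B/G}$ fulfills (3.1) for a large constant $C'$, and Theorem 3.1 a) applies. ∎

### 5.3 Proofs of Section 4

**Proof of Theorem 4.1.** Put $\ell=\log(1/\lambda)$. As in Remark 2.2, the condition of the theorem is equivalent to $n\lambda\sqrt{\lambda\ell}\to0$.

*Sufficiency.* For all $k$ and $G$, call the interval $(k-G,k+G]$ significant if
$$\frac1{\sqrt{2G}}\Big|\sum_{i=k+1}^{k+G}X_i-\sum_{i=k-G+1}^kX_i\Big|>3\sqrt{\log n}.$$
Let $\hat q$ be the maximal number of disjoint significant intervals. With probability tending to one, the noise parts of all these $O(n^2)$ statistics are at most $3\sqrt{\log n}$ in absolute value. On this event $\hat q\le q_n$.

For a change at $k$, let $\Delta$ be the length of the shorter adjacent segment and take $G=\lfloor\Delta/2\rfloor$. The resulting intervals are disjoint. Given $\Delta$, the signal part fails to exceed $6\sqrt{\log n}$ with probability at most $C\sqrt{\log n/\Delta}$. Given a change at $k$,
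$$E\Delta^{-1/2}\le C\sqrt\lambda+(k+1)^{-1/2}+(n-k)^{-1/2}.$$
The expected number of failures is thus $O\big((n\lambda^{3/2}+\lambda\sqrt n)\sqrt{\log n}\big)$, which tends to zero. Hence $P(\hat q=q_n)\to1$.

*Necessity.* Continue the process beyond $n$ and mark each change independently with probability $1/2$. The marked changes cut the process into i.i.d. stretches. With probability tending to one, the first $k=\lfloor n\lambda/4\rfloor$ stretches end before $n$.

We reveal all observations, the marked changes, all changes after the $k$-th stretch, and the number of inner changes of each stretch that has at least two. On the above event, $q_n$ is then a known integer plus a sum of $k$ conditionally independent Bernoulli variables. Their parameters $p_1,\dots,p_k$ are i.i.d., where $p_j$ is the conditional probability that stretch $j$ has exactly one inner change.

Relative to pure noise, $t$ observations with a common normal level and sum $S$ have density $(1+t)^{-1/2}\exp(S^2/(2+2t))$. Consider a stretch of length $T$ with average $\bar X$. Let $C_t$ be $\sqrt{t(T-t)/T}$ times the difference between the averages of its first $t$ and its last $T-t$ observations. The posterior odds of one inner change against none are at most
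$$C\lambda\sum_{t=1}^{T-1}\sqrt{\frac{1+T}{(1+t)(1+T-t)}}\;e^{(C_t^2+\bar X^2)/2}\le C\lambda\sqrt T\,\max_te^{(C_t^2+\bar X^2)/2}.$$

Consider the event that $1/\lambda\le T\le2/\lambda$, that there is exactly one inner change, that the first level lies in $[-1,1]$, and that the jump is at most $\sqrt{\lambda\ell}$ in absolute value. This event is independent of the errors and has probability at least $c\sqrt{\lambda\ell}$. Conditionally on it, $\bar X=O_P(1)$ and the signal part of $|C_t|$ is at most $\sqrt{\ell/2}$. By the law of the iterated logarithm, the noise part is $O_P(\sqrt{\log\log T})=o_P(\sqrt\ell)$ uniformly in $t$. The odds are therefore at most $\lambda^{1/4+o_P(1)}$, and
$$Ep_1(1-p_1)=E\,1_{\{\text{one inner change}\}}(1-p_1)\ge c\sqrt{\lambda\ell}.$$

Suppose that $n\lambda\sqrt{\lambda\ell}$ is bounded away from zero along a subsequence. Then $V=\sum_{j\le k}p_j(1-p_j)$ satisfies $EV\ge c$ and $\operatorname{Var}V\le EV$. By the Paley–Zygmund inequality, $P(V\ge c/2)$ is bounded away from zero. By Fourier inversion, every atom of the conditional law of the Bernoulli sum is at most
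$$\frac1{2\pi}\int_{-\pi}^{\pi}e^{-V(1-\cos x)}\,dx .$$
On $\{V\ge c/2\}$ this is bounded away from one. Hence no estimator is consistent. ∎
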